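\documentclass[10pt,aps,prx,amsmath,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Learning a deep, random, locally connected sign network from its avalanches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A deep network of sign perceptrons with random weights is chaotic, and the correlation between its input and an output neuron decays exponentially with the depth $L$. We prove that a student can nevertheless find all hidden layers of such a teacher in polynomial time, provided that the wiring is local and the training patterns come with their close neighbors. The teacher has $N$ perceptrons per layer on a ring, and each reads the $c$ nearest neurons of the previous layer through independent random $\pm1$ weights. We assume that $c$ is large and odd, $L\le c^{1/100}$ and $4cL\le N\le c^{O(1)}$. The student sees the outputs on $c^{12}$ random patterns and on the inputs within Hamming distance three of them. With high probability it recovers every weight, up to the gauge symmetry, in time polynomial in $N$. The depth may thus be a fixed power of the size of the network. For the same teachers, statistical queries about independent patterns and one output neuron at a time have a cost exponential in $L$. The student uses the front of the avalanche started by a flipped input spin. Chaos does not erase a displacement of this front, and two avalanches that meet at one hidden perceptron produce a displacement that reveals its local field.
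\end{abstract}
\maketitle

\section{Introduction}

A learner has access to a deep neural network only through its input and output layers. How information about the layers in between can reach the learner is a basic question in the theory of deep learning, and it becomes harder as the network gets deeper.

The teacher-student setting of statistical mechanics \cite{GD,Gyorgyi} makes the question precise, and replica calculations now predict which layers of a deep teacher are learned \cite{Y20,Y23,Barbier}. Yoshino \cite{Y23} studied rectangular networks of sign perceptrons and predicted that the student resembles the teacher near the two boundaries while the center stays liquid. He asked how an algorithm could recognize the teacher across such a center, and suggested that loops in the wiring and finite-connectivity fluctuations provide a residual signal. He also noted that these networks are chaotic \cite{Poole}, so that a small change of the input starts an avalanche, and he used avalanches to compare two machines.

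Chaos is the main known obstacle to learning these networks. Das, Gollapudi, Kumar and Panigrahy \cite{Das} proved that fully connected random sign networks with one output have statistical query complexity exponential in the depth, and asked whether they are cryptographically hard. Existing algorithms avoid this regime. They treat constant depth and constant accuracy \cite{DSV}, very sparse generative networks \cite{Arora}, trees \cite{HGM,MS}, labels that expose the intermediate layers \cite{Daniely}, or real-valued queries to piecewise linear or polynomial networks \cite{CJM,Tang}. The closest results in method concern random brickwork quantum circuits \cite{FGZ,AHS}. There a gate is read from the boundary of its light cone, at a cost exponential in the depth, so polynomial time reaches logarithmic depth.

We show that avalanches remove the exponential cost for sign networks with $\pm1$ weights that are wired locally on a ring, up to a depth that is a small power of the connectivity. The student needs the teacher's outputs near its random training patterns, which are local membership queries in the sense of Ref.~\cite{AFK}. To our knowledge, no earlier polynomial-time algorithm recovers random threshold networks of super-logarithmic depth with overlapping receptive fields from their inputs and outputs, even with unrestricted queries.

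The mechanism is as follows. The probability that an avalanche follows the boundary of its light cone through all the layers is exponentially small. Its actual front falls behind the boundary by a random amount in each layer. The law of this motion is translation invariant, so a head start gained in one layer is still present, on average, at the output. We arrange two avalanches so that a single hidden perceptron decides whether such a head start occurs.

Several ingredients have known origins. The Markov description of damage goes back to Derrida and Pomeau \cite{DP}. The idea that one extra particle shifts the mean edge of a monotone process is used in oriented percolation \cite{Durrett}. Wandering fronts are familiar from random quantum circuits \cite{NVH}, and peeling layers with pairs of nearby inputs is the strategy of differential cryptanalysis \cite{BS}. The main work here is to isolate one perceptron, and to pass from averages over teachers to a single fixed teacher.

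Section~\ref{sec-summary} summarizes the results and Sec.~\ref{sec-model} gives the model and the theorems. Section~\ref{sec-aval} describes avalanches, Sec.~\ref{sec-test} builds the test for one perceptron, and Sec.~\ref{sec-learn} derives the learning algorithm. We conclude in Sec.~\ref{sec-concl}. The appendices prove two technical lemmas and the lower bound.

\section{Summary of results}
\label{sec-summary}

Both results concern ring networks with independent random $\pm1$ weights, large odd connectivity $c$, depth $L\le c^{1/100}$ and width $N\ge4cL$.
\begin{itemize}
\item Let $N$ be at most a fixed power of $c$. From $c^{12}$ random patterns and their neighbors within Hamming distance three, a polynomial-time student recovers the whole teacher up to gauge, with high probability (Theorem~\ref{thm-main}). Its generalization error is then exactly zero. Taking $c\approx\sqrt N$ allows a depth of about $N^{1/200}$.
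\item The mean squared correlation between an output neuron and any fixed function of the input with values in $[-1,1]$ is at most $2(3/4)^L$ (Theorem~\ref{thm-sq}). Hence the exponential barrier of Ref.~\cite{Das} is present in these same networks, for statistical queries that use independent patterns and one output neuron at a time.
\end{itemize}
Our setting differs from that of Ref.~\cite{Y23}, which has random wiring, continuous weights and $O(c)$ independent patterns. We have not optimized the exponents $1/100$ and $12$.

\section{Model}
\label{sec-model}

\subsection{Locally connected perceptron network}

Let $c=2R+1$. The neurons are the pairs $(l,i)$ with $0\le l\le L$ and $i\in\mathbb Z/N\mathbb Z$. For an input $x\in\{\pm1\}^N$ their spins and fields are
\begin{equation}
S_{0,i}(x)=x_i,\qquad h_{l,i}(x)=\sum_{k=-R}^{R}J_{l,i}^{k}S_{l-1,i+k}(x),\qquad S_{l,i}(x)=\sgn h_{l,i}(x).
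\end{equation}
The weights are $\pm1$, so every field is odd and hence nonzero. The $c$ neurons $(l-1,i+k)$ are the \emph{parents} of $(l,i)$. The output is the vector $(S_{L,i})_i$.

\subsection{Gauge symmetry}

Choose signs $\sigma_{l,i}$ with $\sigma_{0,i}=\sigma_{L,i}=1$. The substitution $J_{l,i}^k\to\sigma_{l,i}J_{l,i}^k\sigma_{l-1,i+k}$ multiplies $S_{l,i}$ by $\sigma_{l,i}$ and preserves the output. The weights can therefore be recovered only up to such a gauge transformation.

\subsection{Teacher-student setting}

The teacher's weights are independent uniform signs. The student knows $N$, $L$ and $c$. We draw $M=c^{12}$ independent uniform patterns. The student receives these patterns and the teacher's output on every input within Hamming distance three of one of them.

\begin{theorem}
\label{thm-main}
There is a deterministic algorithm, with running time polynomial in $N$, that has the following property. For every $K$ there is $c_0$ such that, if $c\ge c_0$ is odd, $1\le L\le c^{1/100}$ and $N\ge4cL$, then the algorithm returns a gauge transform of the teacher with probability at least $1-Nc^{-K}$ over the teacher and the patterns.
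\end{theorem}

The student need not control the inputs. Suppose that each pattern is shown in a group of $N^4$ labeled copies, with every bit flipped independently with probability $1/N$. Except with probability $e^{-\Omega(N)}$, a bitwise majority vote identifies each pattern and all the required inputs occur.

For comparison, a \emph{single-output statistical query} \cite{Kearns} names a site $i$ and a function $q:\{\pm1\}^N\times\{\pm1\}\to[-1,1]$. It is answered by $\E_x\,q(x,S_{L,i}(x))$, for uniform $x$, up to an adversarial error $\tau$. Such queries can evaluate any bounded population loss that is a sum over output neurons, including the Hamming loss of Ref.~\cite{Y23}.

\begin{theorem}
\label{thm-sq}
Let $c$ be large and odd, $1\le L\le c^{1/100}$ and $N\ge4cL$. For every site $i$ and every $F:\{\pm1\}^N\to[-1,1]$,
\begin{equation}
\E_J\bigl(\E_x\,F(x)S_{L,i}(x)\bigr)^2\le2(3/4)^L .
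\label{eq-sq}
\end{equation}
Against a suitable adversary, an algorithm that makes $Q$ single-output statistical queries finds a predictor whose correlation with $S_{L,i}$ exceeds $\tau$ with probability at most $2(Q+1)\tau^{-2}(3/4)^L$.
\end{theorem}

\subsection{Conventions}

We take $c$ large and set
\begin{equation}
\Lambda=c^{1/100},\quad w=\lceil8\Lambda\sqrt c\,\rceil,\quad g=\lceil\Lambda^{-6}\sqrt c\,\rceil,\quad n_*=10^4\Lambda^2,\quad P=\lceil\Lambda^{18}\rceil .
\end{equation}
A front will stay in a strip of width $w$ that holds at most $n_*$ flipped spins. We will detect a shift $g$ of the front by averaging $P$ readings. Note that $L\le\Lambda$ and $w,P=o(R)$.

A quantity is \emph{negligible} if it is $O(c^{-K})$ for every fixed $K$, uniformly in the other parameters. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Union bounds over $c^{O(1)}$ such events are used without comment. If a bad event involving the weights and a random input has negligible probability, then by Markov's inequality it has, w.o.p.\ over the weights, negligible probability over the input.

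We label sites by integers in $(-N/2,N/2]$. All flipped inputs will lie within distance $LR+P$ of the origin. Since $N\ge4cL$, no avalanche wraps around the ring. We write $x^{ab\cdots}$ for $x$ with the bits at $a,b,\ldots$ flipped.

\section{Avalanches}
\label{sec-aval}

\subsection{Damage}

For two inputs $x,x'$, call a neuron \emph{damaged} if its two spins differ. Let $D_t(x,x')$ be the set of damaged sites in layer $t$. Given the weights up to layer $t$, the neurons of layer $t+1$ are damaged independently. By the symmetry of the weights, a neuron with $n$ damaged parents is damaged with a probability $f(n)$ that depends only on $n$. Thus $(D_t)$ is a Markov chain when we average over teachers.

\begin{lemma}
\label{lem-f}
The function $f$ is nondecreasing, $f(1)\ge1/(2\sqrt c)$, and $f(n)\le3\sqrt{n/c}$. For $0.4c\le n\le0.6c$, the increment $f(n+1)-f(n)$ is zero for odd $n$ and at most $1.4/c$ for even $n$, and
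\begin{equation}
|1-2f(n)|\le0.7\,\bigl(|1-2n/c|+1/c\bigr).
\label{eq-contract}
\end{equation}
\end{lemma}

\begin{proof}
Let $u_m$ be the probability that $m$ random signs sum to zero. Split the field into independent sums $A$, $\zeta$, $B$ of $n$, $1$ and $c-1-n$ signs. Then $f(n)$ and $f(n+1)$ are the probabilities that $\sgn(B+A+\zeta)$ differs from $\sgn(B-A+\zeta)$ and from $\sgn(B-A-\zeta)$, respectively. Since $B-A$ is even, the two events agree unless $A=B$. If $A=B\ne0$, both have conditional probability $1/2$. If $A=B=0$, only the second occurs. Therefore
\[
f(0)=0,\qquad f(n+1)-f(n)=u_nu_{c-1-n}.
\]
We have $u_m=0$ for odd $m$, $u_m\le(m+1)^{-1/2}$ for all $m$, and $(2m)^{-1/2}\le u_m\le(2/\pi m)^{1/2}$ for even $m\ge2$. These give all the claims before Eq.~(\ref{eq-contract}), the bound $3\sqrt{n/c}$ being trivial for $n>c/2$. Finally $1-2f(n)=f(c-n)-f(n)$, because $\sgn$ is odd. This difference contains at most $(|c-2n|+1)/2$ nonzero increments.
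\end{proof}

\begin{lemma}
\label{lem-annealed}
Each of the following holds w.o.p., for any given $t\le L$.
\begin{enumerate}
\item[(a)] If $x,x'$ are independent and uniform and $i$ is given, then $|\sum_{|k|\le R}S_{t,i+k}(x)S_{t,i+k}(x')|\le c^{0.6}$.
\item[(b)] The set $D_t(x,x^a)$, which always lies in the cone $[a-tR,a+tR]$, has at most $n_*$ sites within distance $2w$ of each end of the cone.
\item[(c)] If $t\ge1$ and $x_a\ne x'_a$, then every run of $R$ consecutive sites in $[a-tR+R/4,\,a+tR-R/4]$ contains at least $\sqrt c/10$ sites of $D_t(x,x')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use induction on the layer, over the $c^{O(1)}$ windows on which the given one depends. The conditional mean of each sum is zero in layer $0$, and has absolute value at most $0.7(c^{0.6}+1)$ in later layers by Eq.~(\ref{eq-contract}). By Hoeffding's inequality the sum is within $c^{0.55}$ of its conditional mean w.o.p.

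(b) A neuron within $2w$ of one end of the cone has all its damaged parents within $2w$ of the same end in the previous layer. If there are at most $n_*$ of those, the new count has mean at most $3(2w+1)\sqrt{n_*/c}\le n_*/2$. Apply the Chernoff bound and induction.

(c) Put $\delta=\lfloor R/(4L)\rfloor$ and $I_t=[a-t(R-\delta),a+t(R-\delta)]$, which contains the stated interval. We claim that every neuron $(t,i)$ with $i\in I_t$ has a damaged parent. This holds for $t=1$. If it holds for $t$, these neurons are damaged independently with probability at least $1/(2\sqrt c)$. So w.o.p.\ every run of $\delta$ sites in $I_t$ contains a damaged site, and every run of $R$ sites contains at least $\sqrt c/10$. The parents of a neuron in $I_{t+1}$ include a run of $\delta$ sites of $I_t$, which continues the induction.
\end{proof}

\subsection{The front remembers a shift}

We follow the left front in a frame that moves $R$ sites to the left per layer. In this frame the parents of $z$ are the sites of $[z-2R,z]$. Near the front they include all the damage to the left of $z$.

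Accordingly, define the \emph{front chain} on nonempty subsets of $\mathbb Z$ that are bounded below. Given $A_t$, each $z$ belongs to $A_{t+1}$ independently with probability
\begin{equation}
f\bigl(|A_t\cap(-\infty,z]|\bigr),
\end{equation}
where $f(n)=1$ for $n\ge c$. The restriction of this chain to a half-line $(-\infty,z]$ is again a Markov chain. If initially there is no damage to the left of $z_0$, then the damage on $[z_0,z_0+w]$ in the moving frame has exactly the law of the front chain on that interval.

\begin{lemma}
\label{lem-shift}
(a) Let $s\ge0$ be an integer, and suppose that $|A_0\cap(-\infty,z]|\ge|B_0\cap(-\infty,z+s]|$ for all $z$. Then the two front chains can be coupled so that $\min A_t\le\min B_t-s$ for all $t$.

(b) For $t\le L$ we have $0\le\min A_t-\min A_0\le w/2$ w.o.p.
\end{lemma}

\begin{proof}
(a) By translation invariance we may replace $B_0$ by $B_0-s$ and assume $s=0$. Drive both chains by the same uniform variables. Since $f$ is nondecreasing, $A_t\supseteq B_t$ for all $t\ge1$.

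(b) Each step of the minimum is nonnegative and is dominated by a geometric variable with success probability $f(1)$. The failure probability is therefore at most $\Prob(\mathrm{Bin}(\lfloor w/2\rfloor,f(1))<L)$. This binomial has mean at least $2\Lambda-1$, so the bound is $e^{-\Omega(\Lambda)}$.
\end{proof}

\subsection{Self-averaging for one teacher}

Lemma~\ref{lem-shift} averages over teachers, but the student has only one. The next lemma replaces this average by an average over $P$ pairs of inputs. It holds because different pairs rarely damage the same neuron near the front. The proof is in Appendix~\ref{app-self}.

\begin{lemma}
\label{lem-self}
Fix pairs of inputs $(y^{(p)},\tilde y^{(p)})$ for $p=1,\ldots,P$, a layer $t_0$, and the weights up to layer $t_0$. Let $\cU$ be a set of at most $3wL$ neurons above that layer. Assume that $\cU$ is \emph{closed}: for each pair and all values of the remaining weights, every damaged parent of a neuron of $\cU$ lies in $\cU$ or in layer $t_0$. Let $\varphi_p\in[0,1]$ be a function of the damage of pair $p$ in $\cU$ and in layer $t_0$.

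Call $u\in\cU$ \emph{regular} if each pair damages at most $n_*$ of its parents, and if for $p\ne p'$ the spins on $y^{(p)}$ and $y^{(p')}$ differ on at least $\sqrt c/10$ of its parents. Then, over the remaining weights, the probability that all of $\cU$ is regular and
\[
\Bigl|\frac1P\sum_{p=1}^P(\varphi_p-\E\varphi_p)\Bigr|>\Lambda^{-7.2}
\]
is negligible.
\end{lemma}

\section{Reading one hidden perceptron}
\label{sec-test}

\subsection{The experiment}

Fix a target neuron, and rotate the ring so that it is $(l,0)$. Its ancestors in layer $t$ occupy $[-r_t,r_t]$, where $r_t=(l-t)R$. An \emph{experiment} is a triple $(x,a,b)$ with
\[
x\in\{\pm1\}^N,\qquad lR-w\le a\le lR,\qquad -lR\le b\le-lR+w .
\]
Write $D_t^a=D_t(x,x^a)$ and $D_t^b=D_t(x,x^b)$. The experiment is \emph{focused} if
\begin{equation}
\min D^a_{l-1}=R\qquad\text{and}\qquad\max D^b_{l-1}=-R .
\end{equation}
The target is then the only neuron of layer $l$ that has a parent in each avalanche. A student who knows the layers below $l$ up to gauge can check this condition.

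For an input $y$, let $T(y)$ be the smallest $z\in[0,w]$ such that the outputs on $y$ and $y^a$ differ at site $z-(L-l)R$. Put $T(y)=w$ if there is no such $z$. This is the position of the front at the output. With $e_p=-lR-p$, define
\begin{equation}
Z=\frac1P\sum_{p=1}^P\bigl[T(x^{e_p})-T(x^{be_p})\bigr].
\label{eq-Z}
\end{equation}
Only inputs within distance three of $x$ are used. The flips $e_p$ cannot reach the target. Their role is to vary the fields that the front meets in the higher layers.

Abbreviate $J^k=J^k_{l,0}$ and $\xi_k=S_{l-1,k}(x)$, and set
\begin{equation}
h'=\sum_{|k|<R}J^k\xi_k,\qquad
\theta=\begin{cases}h'J^{-R}\xi_{-R}&\text{if }|h'|=1,\\0&\text{otherwise.}\end{cases}
\label{eq-theta}
\end{equation}
Let $B=D^a_l\cap[1,w]$. A focused experiment is \emph{clean} if $B$ meets $[1,w/2]$ and the points of $B\cup\{0\}$ are at mutual distances at least $g$. It is \emph{informative} if it is clean and $\theta\ne0$.

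\subsection{Correctness of the test}

\begin{proposition}
\label{prop-test}
For each fixed experiment the following hold w.o.p. If it is focused and $|Z|\ge g/2$, then $\theta=\sgn Z$. If it is informative, then $|Z|\ge g/2$.
\end{proposition}

\begin{proof}
Suppose that the experiment is focused. We first find the damage in layer $l$.

In layer $l-1$, the flip $a$ can affect only sites $\ge R-w$, the flip $b$ only sites $\le-R+w$, and the flip $e_p$ only sites $<-R$. Hence $D_{l-1}(y,y^a)=D^a_{l-1}$ for both $y=x^{e_p}$ and $y=x^{be_p}$, and so $D_l(y,y^a)\subset[0,\infty)$. The neurons $(l,i)$ with $i\ge0$ have their parents in $[-R,\infty)$. There $e_p$ changes nothing, and $b$ changes only site $-R$, which among these neurons is read by the target alone. So $D_l(y,y^a)\cap[1,w]=B$ in all cases.

The target has the single damaged parent $R$. It is therefore damaged exactly when the rest of its field vanishes. For $y=x^{e_p}$ this means $h'+J^{-R}\xi_{-R}=0$, that is, $\theta=-1$. For $y=x^{be_p}$ it means $h'-J^{-R}\xi_{-R}=0$, that is, $\theta=1$.

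Let $\Psi(A)$ be the mean of $\min(\min A_{L-l},w)$ for the front chain started at $A$, with $\Psi(\emptyset)=w$. Averaging over the weights above layer $l$ gives
\begin{equation}
\E Z=\theta\,\bigl[\Psi(B)-\Psi(B\cup\{0\})\bigr].
\label{eq-meanZ}
\end{equation}
The bracket is nonnegative by Lemma~\ref{lem-shift}(a) with $s=0$. In a clean experiment the $j$th point of $B\cup\{0\}$ is at least $g$ to the left of the $j$th point of $B$, so that lemma applies with $s=g$. By Lemma~\ref{lem-shift}(b) the truncation at $w$ then matters only with negligible probability. So the bracket is at least $(1-o(1))g$ in a clean experiment.

It remains to show that $Z-\E Z=o(g)$. Apply Lemma~\ref{lem-self} to each of the two families of pairs in Eq.~(\ref{eq-Z}), with $t_0=l$, $\varphi_p=T/w$ and
\[
\cU=\{(t,\,z-(t-l)R):\ l<t\le L,\ 0\le z\le w\}.
\]
This set is closed because the damage in layer $l$ lies in $[0,\infty)$.

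We check regularity, using Lemma~\ref{lem-annealed} without conditioning on any weights. Consider a neuron of $\cU$ in layer $t+1$. Its parents are at sites $\le(l-t)R+w$, and the cone of $a$ starts at $a-tR\ge(l-t)R-w$. By Lemma~\ref{lem-annealed}(b), at most $n_*$ of them are damaged. Its parents also include the interval $(l-t-1)R+[-R/2,R/2]$. Since $t\ge l\ge1$ and $p\le R/4$, this interval lies in $[e_p-tR+R/4,\,e_p+tR-R/4]$. Lemma~\ref{lem-annealed}(c) gives the required separation between $p$ and $p'$.

Thus $\cU$ is regular w.o.p., and $|Z-\E Z|\le2w\Lambda^{-7.2}=o(g)$. Both assertions now follow from Eq.~(\ref{eq-meanZ}).
\end{proof}

\section{Learning the teacher}
\label{sec-learn}

By Eq.~(\ref{eq-theta}), every informative experiment yields an exact linear equation for the products $J^{-R}J^k$. We now show that these equations have full rank. This needs proof because, for a fixed teacher, the hidden spins are not independent.

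\subsection{One random perceptron}

Let $\mu$ be a probability measure on a finite set, and write $\mu[\cdot]$ for its mean. A map $v$ from this set to $\{\pm1\}^m$ is \emph{incoherent} if two independent draws satisfy $|v\cdot v'|\le2c^{0.6}$ except with negligible probability. The next lemma is proved in Appendix~\ref{app-one}.

\begin{lemma}
\label{lem-one}
Fix $\mu$ and an incoherent $v$, with $c-3\le m\le c$. Let $W$ be uniform on $\{\pm1\}^m$. Each of the following holds w.o.p.\ over $W$.
\begin{enumerate}
\item[(a)] Let $|j|\le\sqrt m$ have the parity of $m$, and let $\pi_j$ be the probability that $m$ random signs sum to $j$. Then
\[
\Bigl|\frac{\mu(W\cdot v=j)}{\pi_j}-1\Bigr|\le\Bigl|\mu\Bigl[\prod_kv_k\Bigr]\Bigr|+\frac1{10}.
\]
\item[(b)] If $m=c$ and $|F|\le1$ is a fixed function, then $|\mu[F\sgn(W\cdot v)]|\le1/10$.
\item[(c)] If $m=c$ and $V\subset L^2(\mu)$ is a fixed subspace of dimension at most $c$, then the distance from $\sgn(W\cdot v)$ to $V$ is at least $1/c$.
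\end{enumerate}
\end{lemma}

Let $\nu$ be the uniform measure on experiments, and let $G$ be a set of experiments that may depend on the teacher. By Lemma~\ref{lem-annealed}(a), w.o.p.\ the parent spins of a given neuron are incoherent under $\nu(\cdot\,|G)$, simultaneously for all $G$ with $\nu(G)\ge c^{-10}$. This remains true if up to three parents are dropped.

Call a neuron \emph{free} for $G$ if $G$ does not depend on its weights. Call an input neuron free if $G$ is invariant under flipping that bit of $x$. Let $\nu(G)\ge c^{-10}$, take a free neuron above the input layer, and drop up to three terms from its field on $x$. Conditioning on all other weights, we obtain two rules that hold w.o.p.
\begin{enumerate}
\item[(R1)] The field takes a given value $j$ with $|j|\le\sqrt c/2$ on at most a fraction $4/\sqrt c$ of $G$.
\item[(R2)] If an even number of parents is retained and one of them is also free, the field vanishes on at least a fraction $1/(2\sqrt c)$ of $G$.
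\end{enumerate}
Rule (R1) follows from Lemma~\ref{lem-one}(a). For (R2), apply Lemma~\ref{lem-one}(b) to the free parent, with $F$ the product of the other retained spins. The product of all retained spins then has mean at most $1/10$ in absolute value. For a free input bit this mean is zero. Lemma~\ref{lem-one}(a) now gives a fraction of at least $0.8/\sqrt{2c}$.

\subsection{There are enough informative experiments}

\begin{proposition}
\label{prop-rank}
W.o.p.\ the teacher has the following property. For every nonzero $U\in\mathbb R^{c-2}$, the informative experiments with $\sum_{|k|<R}U_k\xi_k\ne0$ have $\nu$-measure at least $c^{-10}/2$.
\end{proposition}

\begin{proof}
For $t\le l-1$, call $[r_t-w,r_t]$ and $[-r_t,-r_t+w]$ the \emph{strips} of layer $t$. Within $[-r_t,r_t]$, the flip $a$ can affect only the first strip and the flip $b$ only the second. Define
\[
E_t(s,s')=\bigl\{D_t^a\cap(-\infty,r_t]=\{r_t-s\},\ \ D_t^b\cap[-r_t,\infty)=\{-r_t+s'\}\bigr\}.
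\]
This set depends only on the weights below layer $t$ and in the strips of layer $t$. The focused experiments are exactly $E_{l-1}(0,0)$. Put $s_*=\lceil\sqrt c/\Lambda^2\rceil$. All statements below hold w.o.p.

\emph{Step 1: approximate aim.} We show that $\nu(E_t(s,s'))\ge c^{-2}$ for some $0\le s,s'<s_*$. For $t=0$ this holds with $s=s'=0$, since $\nu(E_0(0,0))=(w+1)^{-2}$. Let $t\ge1$, and let $\bar E$ be the union of these $s_*^2$ sets.

First average over teachers. In the coordinate $z=i-r_t$, the damage in the first strip is the front chain restricted to $[-w,0]$ and started from a uniform point of that interval. By translation invariance and Lemma~\ref{lem-shift}(b), its minimum equals any given $z\in(-s_*,0]$ with probability $(1-o(1))/(w+1)$. Given this, Lemmas~\ref{lem-f} and \ref{lem-annealed}(b) bound the probability of a second point in $(z,0]$ by $3s_*\sqrt{n_*/c}+o(1)=o(1)$. The damage in the two strips evolves independently. Therefore
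\[
\E\,\nu(\bar E)=(1-o(1))(s_*/w)^2\ge\Lambda^{-6}/100 .
\]

Now draw $P$ independent experiments. Apply Lemma~\ref{lem-self} to their pairs $(x,x^{ab})$, with $t_0=0$, with $\varphi_p$ the indicator of $\bar E$, and with $\cU$ the strips of layers $1,\ldots,t$. This set is closed. Each of its neurons has parents in only one strip, so it is regular by Lemma~\ref{lem-annealed}(a) and (b). By Lemma~\ref{lem-self} and Hoeffding's inequality for the $P$ conditional means, the fraction of the experiments that lie in $\bar E$ is within $2\Lambda^{-7.2}$ of $\E\,\nu(\bar E)$. By Hoeffding's inequality for a fixed teacher, it is also within $\Lambda^{-7.2}$ of $\nu(\bar E)$. Hence $\nu(\bar E)\ge\Lambda^{-7}$, and the largest of the $s_*^2$ sets has measure at least $c^{-2}$. The choice of this set depends only on the weights below layer $t$ and in its strips.

\emph{Step 2: exact aim.} Let $t\le l-2$, and let $E=E_t(s,s')$ have measure at least $c^{-4}$, where $(s,s')$ is $(0,0)$ or the pair chosen in Step 1. Let $E^+$ be the part of $E$ on which $a$ damages $(t+1,r_{t+1})$ and $b$ damages $(t+1,-r_{t+1})$.

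Each of these two neurons has exactly one parent damaged by the corresponding flip. It is damaged exactly when the field from its other $c-1$ parents vanishes. Apply (R2) to the first, with the free parent $(t,r_t-R)$. The resulting condition involves only spins at sites $\ge0$ of layer $t$. So we can then apply (R2) to the second, with the free parent $(t,-r_t+R)$. This gives $\nu(E^+)\ge\nu(E)/(4c)$.

On $E^+$, at most $s+s'$ further neurons of layer $t+1$ in $[-r_{t+1},r_{t+1}]$ have a damaged parent. They are free for $E^+$, and they can be damaged only when their field is $\pm1$. By (R1) this excludes a fraction $O(s_*/\sqrt c)=o(1)$ of $E^+$. So at least half of $E^+$ lies in $E_{t+1}(0,0)$, and all of it does when $s=s'=0$.

For $l\ge3$, Steps 1 and 2 with $t=l-3$ give $\nu(E_{l-2}(0,0))\ge c^{-3}/8$. For $l=2$ this bound is immediate. Put $G=E_{l-2}(0,0)^+$ for $l\ge2$, and $G=E_0(0,0)$ for $l=1$. Then $G$ consists of focused experiments and $\nu(G)\ge c^{-5}$. All neurons $(l-1,k)$ with $|k|<R$, and all neurons of layer $l$, are free for $G$.

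\emph{Step 3: informative experiments with one free coordinate.} Fix $k$ with $|k|<R$. Let $G'$ be the part of $G$ on which $h'-J^k\xi_k=0$. By (R2), $\nu(G')\ge\nu(G)/(2\sqrt c)$. On $G'$ we have $|h'|=1$.

Call $i\in[1,w]$ \emph{soft} if the field of $(l,i)$, with the term from $(l-1,k)$ dropped when it is present, has absolute value at most $2n_*+1$. Put $\epsilon=20n_*/\sqrt c$. By (R1), a given site is soft on at most a fraction $\epsilon$ of $G'$. Two given sites are both soft on at most a fraction $\epsilon^2$. Indeed, this is trivial if the first is soft on a fraction below $\epsilon^2$, and otherwise (R1) applies to the part of $G'$ where the first is soft.

Let $G_k$ be the part of $G'$ on which $0$ and the soft sites are at mutual distances at least $g$. We have discarded a fraction of at most $g\epsilon+wg\epsilon^2=O(1/\Lambda)$, so $\nu(G_k)\ge c^{-6}$. The definition of $G_k$ does not involve $\xi_k$, so $(l-1,k)$ is free for $G_k$.

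Outside a set of negligible measure, every experiment in $G_k$ is informative. To see this, note that by Lemma~\ref{lem-annealed}(b) each neuron $(l,i)$ with $1\le i\le w$ has at most $n_*$ damaged parents, so all sites of $B$ are soft. Moreover, in a focused experiment each of these neurons has the damaged parent $R$. So $B$ misses $[1,w/2]$ with probability at most $(1-f(1))^{\lfloor w/2\rfloor}$, which is negligible.

\emph{Step 4: rank.} Apply Lemma~\ref{lem-one}(c) to the neuron $(l-1,k)$ with $\mu=\nu(\cdot\,|G_k)$. It shows that $\xi_k$ is at distance at least $1/c$ in $L^2(\mu)$ from the span of the other $\xi_{k'}$ with $|k'|<R$. For $l=1$ the distance is $1$, since $\xi_k$ is then a free input bit. These bounds hold for all $k$ simultaneously.

Given a unit vector $U$, choose $k$ with $U_k^2\ge1/c$. Then
\[
\nu\bigl[(U\cdot\xi)^2\,\mathbf 1_{G_k}\bigr]\ge c^{-6}\cdot c^{-1}\cdot c^{-2}=c^{-9}.
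\]
Since $(U\cdot\xi)^2\le c$, the part of $G_k$ with $U\cdot\xi\ne0$ has measure at least $c^{-10}$. Removing the negligible set of Step 3 completes the proof.
\end{proof}

\subsection{The algorithm}

The student treats the layers in the order $l=1,\ldots,L$. For each neuron of layer $l$, rotated to site $0$, it does the following. Here $\hat\xi_k$ denotes its own spin at $(l-1,k)$.
\begin{enumerate}
\item For every training pattern $x$ and all allowed $a,b$, use the recovered layers to check whether $(x,a,b)$ is focused.
\item For each focused experiment compute $Z$ from the teacher's outputs. If $|Z|\ge g/2$, record the equation
\begin{equation}
\sum_{|k|<R}U_k\hat\xi_k=\hat\xi_{-R}\,\sgn Z .
\label{eq-linear}
\end{equation}
\item Solve the recorded equations for $U$. Repeat the procedure with the ring reflected, and call the solution $U'$. Report failure unless both solutions are unique and have entries $\pm1$.
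\item Set $\hat J^{-R}=1$, $\hat J^k=U_k$ for $|k|<R$, and $\hat J^R=U_0U'_0$.
\end{enumerate}
At the end the student compares its output with the teacher's on one pattern, and negates the weights of each output neuron that disagrees.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Fix a target and a teacher that satisfies Proposition~\ref{prop-rank}. Reveal the patterns one at a time, and consider the span of the vectors $(\xi_k)_{|k|<R}$ of their informative experiments. While this span is a proper subspace, each new pattern enlarges it with probability at least $c^{-10}/2$. After $c^{12}$ patterns it is therefore all of $\mathbb R^{c-2}$ w.o.p. Also, w.o.p.\ Proposition~\ref{prop-test} holds for all $M(w+1)^2$ experiments.

These events are defined by the teacher and the patterns alone. By rotation and reflection symmetry and a union bound, they hold for all $NL$ targets and both orientations with probability at least $1-Nc^{-K}$. Assume that they do.

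Suppose inductively that $\hat\xi_k=\sigma_k\xi_k$ on all inputs, for fixed signs $\sigma_k$. The student then identifies the focused experiments correctly. Put $\tilde J^k=\sigma_kJ^k$. By Proposition~\ref{prop-test} and Eq.~(\ref{eq-theta}), the vector $U_k=\tilde J^{-R}\tilde J^k$ satisfies every recorded equation. All informative experiments are recorded, so this solution is unique. In the same way $U'_0=\tilde J^R\tilde J^0$.

Thus $\hat J^k=\tilde J^{-R}\tilde J^k$ for all $|k|\le R$. The student's neuron equals the teacher's times the fixed sign $\tilde J^{-R}$, which continues the induction. The final comparison makes these signs $+1$ in the output layer.

The algorithm evaluates the network $NL\,c^{O(1)}$ times and solves $2NL$ integer linear systems of size $c^{O(1)}$. Since $c,L\le N$, its running time is polynomial in $N$.
\end{proof}

\section{Conclusions}
\label{sec-concl}

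We have shown that a random $\pm1$ sign network on a ring, of depth up to $c^{1/100}$ and width between $4cL$ and a power of $c$, can be recovered exactly in polynomial time from random patterns and their neighbors within distance three. This holds although each output neuron is exponentially weakly correlated with any fixed bounded function of the input. Exponential decay of correlations therefore does not by itself hide the inner layers.

In this geometry, the signal that crosses the unknown layers is the position of an avalanche front. It survives because translating a front does not change the law of its later motion. The depth enters only through the noise in that position, which grows polynomially. This identifies a residual signal of the kind asked for in Ref.~\cite{Y23}, in a network with many short loops. The argument does not apply to the random wiring of that work, where avalanches have no spatial front.

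Several questions remain open. We do not know whether independent patterns suffice when the student may use all outputs jointly, a case that Theorem~\ref{thm-sq} does not cover. For continuous weights Eq.~(\ref{eq-linear}) would become an inequality, and errors would have to be controlled from layer to layer. Finally, Lemma~\ref{lem-shift}(a) holds at every depth. The restriction $L\le c^{1/100}$ comes from our control of the fluctuations, and it would be interesting to remove it.

\appendix

\section{Proof of the self-averaging lemma}
\label{app-self}

We prove Lemma~\ref{lem-self}. Fix an integer $r\ge40$ and put $H=2^r$. Reveal the weights above layer $t_0$ one neuron at a time, in order of layers. Whether $u\in\cU$ is regular is known before its weights are revealed. Let $\eta_u^p$ indicate that pair $p$ damages $u$, and put $H_u=\sum_p\eta^p_u$.

\emph{Few pairs damage the same neuron.} We claim that for regular $u$,
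\begin{equation}
\Prob(H_u\ge H\mid\text{past})=O_r(c^{-r/20}).
\label{eq-mult}
\end{equation}
Put $\beta=2^{-H}\sqrt c/10$. For a set of indices $p$, each parent of $u$ has a column of spins, one for each input $y^{(p)}$. Call a set of $r$ indices \emph{spread} if there are $r$ linearly independent columns in $\{\pm1\}^r$, each of which occurs at $\beta$ or more parents.

Every set of $H$ indices contains a spread set. Indeed, form the matrix with $H$ rows whose columns are those that occur at least $\beta$ times. By regularity and the pigeonhole principle, any two rows differ in one of these columns. A sign matrix of rank $\rho$ has at most $2^\rho$ distinct rows, so this matrix has rank at least $r$. An invertible $r\times r$ submatrix gives a spread set.

For a spread set, group the parents carrying the $r$ chosen columns into $r$ blocks, and fix the weights of $u$ outside the blocks. The vector of the $r$ fields $h_u(y^{(p)})$ is then an injective function of the $r$ block sums of the weights. These sums are independent, and each takes any value with probability at most $\beta^{-1/2}$. Since $\eta_u^p=1$ requires $|h_u(y^{(p)})|\le2n_*$, a union bound over spread sets gives
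\[
\Prob(H_u\ge H\mid\text{past})\le\bigl(P(4n_*+1)\beta^{-1/2}\bigr)^r=O_r\bigl((\Lambda^{20}c^{-1/4})^r\bigr).
\]
This is Eq.~(\ref{eq-mult}).

\emph{The martingale.} By closedness and the Markov property of damage, the conditional mean of $\varphi_p$ is a $[0,1]$-valued function of those $\eta_u^p$, $u\in\cU$, that have been revealed. It changes only when a neuron $u\in\cU$ is revealed. The change is $\Delta_u^p(\eta_u^p-\E[\eta_u^p\mid\text{past}])$, where $\Delta_u^p$ is determined by the past and $|\Delta_u^p|\le1$. Set
\[
Y_u=\mathbf 1\{u\text{ is regular},\ H_u<H\}\sum_p\Delta_u^p\eta_u^p .
\]
Then $|Y_u|\le H$, and $\E[Y_u^2\mid\text{past}]\le3HP\sqrt{n_*/c}$ by Lemma~\ref{lem-f}. If every $u\in\cU$ is regular and has $H_u<H$, Eq.~(\ref{eq-mult}) gives
\[
\sum_p(\varphi_p-\E\varphi_p)=\sum_{u\in\cU}\bigl(Y_u-\E[Y_u\mid\text{past}]\bigr)+O_r(|\cU|Pc^{-r/20}),
\]
and the last term is $o(1)$.

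Freedman's inequality \cite{Freedman} states that a martingale with increments bounded by $C$ and total conditional variance at most $V$ deviates by $\lambda$ with probability at most $2\exp[-\lambda^2/(2V+2C\lambda)]$. Take $C=2H$, $V=9wLHP\sqrt{n_*/c}=O_r(\Lambda^{21})$ and $\lambda=\Lambda^{10.8}/2$. The probability in the lemma is then at most
\[
\exp(-\Omega_r(\Lambda^{0.6}))+O_r(c^{1-r/20}).
\]
Since $r$ is arbitrary, it is negligible. \qed

\section{Proof of the lemma on one perceptron}
\label{app-one}

We prove Lemma~\ref{lem-one}. The functions
\[
\chi_d(z)=\binom md^{-1/2}\sum_{|I|=d}\ \prod_{k\in I}z_k,\qquad 0\le d\le m,
\]
form an orthonormal basis of the symmetric functions on $\{\pm1\}^m$. They satisfy $\chi_{m-d}=\chi_d\chi_m$.

We use the following facts from Ref.~\cite{ODonnell}, Secs.~5.3 and 9.5. A polynomial $Y$ of degree $d$ in random signs satisfies the hypercontractive bound $\|Y\|_q\le(q-1)^{d/2}\|Y\|_2$ for $q\ge2$. For odd $m\to\infty$, the coefficient of $\sgn\sum_kz_k$ on $\chi_m$ tends to zero. For fixed odd $d$, the square of its coefficient on $\chi_d$ has a positive limit.

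Products of vectors below are taken coordinatewise. We have
\[
\E_W[\chi_d(Wv)\chi_{d'}(Wv')]=\delta_{dd'}\,\kappa_d(vv'),
\]
where $\kappa_d(z)$ is the mean of $\prod_{k\in I}z_k$ over uniform $d$-element sets $I$. Note that $|\kappa_{m-d}|=|\kappa_d|$.

\emph{Bounding the kernel.} Match the entries of $z$ into pairs of opposite signs, leaving $|\sum_kz_k|$ entries unmatched. The sets $I$ that split a pair cancel, by exchanging the members of the first split pair. So $|\kappa_d(z)|$ is at most the probability that $I$ splits no pair.

Suppose that $|\sum_kz_k|\le2c^{0.6}$. For $d\le\ln^2c$, draw the elements of $I$ one at a time. If no pair is split, at least $d/2$ draws are unmatched entries or partners of earlier draws. This has probability at most $2^d(3c^{-0.4})^{d/2}\le c^{-d/6}$.

For $\ln^2c<d\le m/2$, include each entry independently with probability $d/m$ instead. The resulting set has size $d$ with probability at least $1/(m+1)$. It splits none of the at least $m/3$ pairs with probability at most $e^{-d/3}$. So $|\kappa_d(z)|\le(m+1)e^{-d/3}$.

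By incoherence, for each fixed $d_0\ge1$ and large $c$,
\begin{equation}
(\mu\otimes\mu)\bigl[\kappa_d(vv')^2\bigr]^{1/2}\le2c^{-d_0/6}\qquad(d_0\le d\le m-d_0).
\label{eq-kappa}
\end{equation}

\emph{Expansion.} Let $\psi=\sum_d\psi_d\chi_d$ have norm at most $1$, let $|F|\le1$, and put $Y_d=\mu[F\chi_d(Wv)]$. The $Y_d$ are orthogonal. Fix a large odd $d_0$, and call $d$ \emph{outer} if $0<\min(d,m-d)<d_0$.

For outer $d$, Eq.~(\ref{eq-kappa}) with $1$ in place of $d_0$ gives $\E Y_d^2\le2c^{-1/6}$. Also, $Y_d$ is a polynomial of degree less than $d_0$ in $W$, possibly multiplied by $\prod_kW_k$. Hypercontractivity gives $|Y_d|\le c^{-1/20}$ w.o.p. The terms $\psi_dY_d$ with $d_0\le d\le m-d_0$ have a sum with second moment at most $2c^{-d_0/6}$. Hence, except with probability $O(c^{2-d_0/6})$,
\begin{equation}
\bigl|\mu[F\psi(Wv)]-\psi_0\mu[F]-\psi_mY_m\bigr|\le2d_0c^{-1/20}\max_{d\text{ outer}}|\psi_d|+\frac1c .
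\label{eq-expand}
\end{equation}

(a) Take $F=1$, and let $\psi$ indicate $\sum_kz_k=j$. Then $\psi_d=\pi_j\chi_d(z)$ for any $z$ with sum $j$. In particular $\psi_0=|\psi_m|=\pi_j$. Since $|j|\le\sqrt m$, at most $(d+1)m^{d/2}$ sets of size $d$ split no pair of $z$. So $|\psi_d|=O_{d_0}(\pi_j)$ for outer $d$. As $\pi_j$ is of order $c^{-1/2}$, the right side of Eq.~(\ref{eq-expand}) is below $\pi_j/10$. Finally $|Y_m|=|\mu[\prod_kv_k]|$.

(b) Take $\psi=\sgn\sum_kz_k$, for which $\psi_0=0$ and $\psi_m=o(1)$.

(c) Put $\mathsf s=\sgn(W\cdot v)$ and $X=\chi_{d_0}(Wv)$. Take $F=1$ and $\psi=\chi_{d_0}\sgn\sum_kz_k$. This function is even and $m=c$ is odd, so $\psi_m=0$. Its mean $\psi_0$ is bounded away from zero. By Eq.~(\ref{eq-expand}), $|\mu[\mathsf sX]|\ge\gamma$ for some $\gamma>0$ depending only on $d_0$.

Let $\Pi$ be the orthogonal projection onto $V$, and take norms in $L^2(\mu)$. Summing over an orthonormal basis of $V$ and using Eq.~(\ref{eq-kappa}) with the Cauchy--Schwarz inequality gives $\E\|\Pi X\|^2\le2c^{1-d_0/6}$. So $\|\Pi X\|\le1/c$ except with probability $O(c^{3-d_0/6})$. Jensen's inequality and hypercontractivity give $\|X\|\le\sqrt c$ w.o.p. Therefore
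\[
\gamma\le\|\Pi X\|+\|\mathsf s-\Pi\mathsf s\|\,\|X\|\le1/c+\sqrt c\,\|\mathsf s-\Pi\mathsf s\|,
\]
and the distance is at least $1/c$ for large $c$.

The three conclusions do not involve $d_0$, which is arbitrarily large. Their failure probabilities are therefore negligible. \qed

\section{Proof of the lower bound}

We prove Theorem~\ref{thm-sq} by the route of Ref.~\cite{Das}, bounding the kernel $\Gamma(x,x')=\E_J[S_{L,i}(x)S_{L,i}(x')]$. We consider only $(L,i)$ and its ancestors. A \emph{window} is the set of parents of one of these neurons.

Start one damage chain $D_t$ from $D_0(x,x')$ and a second one $D'_t$ from $D_0(x,-x')$, and drive them by the same uniform variables. The network is an odd function, so $\Gamma(x,-x')=-\Gamma(x,x')$. It follows that $|\Gamma(x,x')|\le\Prob(i\in D_L\triangle D'_L)$.

Let $\mathcal G_t$ be the event that, up to layer $t$, both chains have between $0.4c$ and $0.6c$ damaged sites in every window. All but a fraction $e^{-\Omega(c)}$ of the pairs $(x,x')$ satisfy $\mathcal G_0$. Fix such a pair. On $\mathcal G_t$, Eq.~(\ref{eq-contract}) puts all damage probabilities of layer $t+1$ in $[0.42,0.58]$. By Hoeffding's inequality, $\mathcal G_{L-1}$ fails with probability $e^{-\Omega(c)}$.

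For $t\ge1$ let $\delta_t=\max_j\Prob(j\in D_t\triangle D'_t,\ \mathcal G_{t-1})$. Take a window in layer $t$. Let $n,n'$ be its two damage counts, and let $\ell$ be the number of its sites in $D_t\triangle D'_t$. Let $\ell_e$ be the number of even integers in $[\min(n,n'),\max(n,n'))$. On $\mathcal G_t$, Lemma~\ref{lem-f} gives $|f(n)-f(n')|\le1.4\,\ell_e/c$.

If $\ell>c/2$, then $\ell_e\le0.51\ell$. Otherwise, condition on the layers below $t$, and on the positions and values of the $\ell$ discrepancies. On $\mathcal G_{t-1}$ the other sites, at least $c/2$ in number, are damaged independently with probabilities in $[0.42,0.58]$. So the parity of $\min(n,n')$ is uniform up to $2^{-c/2}$, and the conditional mean of $\ell_e$ is at most $0.51\ell$. Since $\E[\ell\,\mathbf 1_{\mathcal G_{t-1}}]\le c\,\delta_t$, we obtain
\[
\delta_{t+1}\le1.4\cdot0.51\,\delta_t\le\tfrac34\delta_t .
\]
The left side of Eq.~(\ref{eq-sq}) is thus at most $\E_{x,x'}|\Gamma|\le(3/4)^{L-1}+e^{-\Omega(c)}\le2(3/4)^L$.

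For the last assertion, fix the random choices of the algorithm. Write each query as $q(x,y)=q_0(x)+q_1(x)y$, where $|q_1|\le1$. The adversary answers $\E_xq_0$ whenever this is within the tolerance. Along these answers, the $Q$ functions $q_1$ and the final predictor do not depend on the teacher. By Eq.~(\ref{eq-sq}) and Markov's inequality, each has a correlation above $\tau$ in absolute value with its output neuron with probability at most $2\tau^{-2}(3/4)^L$. A union bound finishes the proof. \qed

\end{document}
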